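\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}
\SetKwInOut{KwIn}{Input}
\SetKwInOut{KwOut}{Output}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Sph}{\mathbb S}
\newcommand{\trsp}[1]{#1^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\def\IP{\textsf{InductionProof}}

\title{Positivity Certificates for Linear Recurrences with Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study linear recurrences of arbitrary order with real parameters, and inequalities that have to be proved for all indices and all values of the parameters. We show that an inequality that is true and robust has a proof by induction whose induction hypothesis is semialgebraic. For families that are uniformly of Poincaré type, it is enough that positivity survive all perturbations of the recurrence whose sum over each range of indices $m\le n<2m$ is small. The eigenvalues may be multiple, have equal moduli, or collide as the parameters vary. The resulting algorithm decides positivity for a set of such families that is open and dense with respect to these perturbations. As an application, Turán's inequality is decidable for symmetric orthogonal polynomials whose recurrence coefficients are rational functions of the index with ultraspherical asymptotics.
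\end{abstract}
\maketitle

\section{Introduction}
A \emph{P-finite family} is a collection of sequences $(u_n(x))_n$, indexed by the points $x$ of a set $X\subset\R^k$, that satisfy a recurrence
\begin{equation}\label{rec}
a_d(n,x)u_{n+d}=a_{d-1}(n,x)u_{n+d-1}+\dots+a_0(n,x)u_n
\end{equation}
with polynomial coefficients. The \emph{positivity problem with parameters} asks whether $u_n(x)\ge0$ for all $n$ and all $x\in X$. Many classical inequalities on special functions are of this type.

\begin{example}\label{ex:legendre}
The Legendre polynomials satisfy $(2n+1)xP_n=(n+1)P_{n+1}+nP_{n-1}$ and Turán's inequality
\[P_n(x)^2-P_{n-1}(x)P_{n+1}(x)\ge0,\qquad -1\le x\le 1.\]
For $x=\cos\theta$, the eigenvalues of the recurrence are $e^{\pm i\theta}$. They have the same modulus and they collide at the \emph{turning points} $x=\pm1$. Close to $x=1$, the behaviour of $P_n(x)$ is governed by a Bessel function of $n\theta$. Thus there is no index beyond which the asymptotic regime has been reached for all $x$ at once.
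\end{example}

No method can settle all inequalities with parameters. For $p\in\mathbb Z[x_1,\dots,x_k]$, the inequality
\[p(x)^2+\sum_{j=1}^k x_j^2(x_j-1)^2\dotsm(x_j-n)^2>0\]
holds for all $n$ and all real $x$ exactly when $p$ has no zero in $\mathbb N^k$, which is undecidable~\cite{Mat}. The question is therefore to find a general condition under which a proof by induction exists and can be found.

\medskip
\paragraph{\bf Previous works}
The method of Gerhold and Kauers~\cite{GK05} accepts parameters and proves the inequality of Example~\ref{ex:legendre}~\cite{GK06}, but it has no guarantee of termination. The termination results that we know of concern a single sequence. Kauers and Pillwein~\cite{KP} treat order~2 and part of order~3. Ibrahim and Salvy~\cite{IS1,IS2} use contracted cones to treat any order, when there is a unique simple dominant eigenvalue and the initial conditions are generic. Parameters and multiple dominant eigenvalues are left as open directions in~\cite{IS1}. Further classes of sequences are considered in~\cite{Hag,Li}. Ibrahim~\cite{Ibr} lets the cone depend on $n$ and reaches recurrences with several dominant eigenvalues. Her method proves Turán's inequality at a fixed $x$, and she observes that the index where the induction starts tends to infinity as $x\to\pm1$~\cite[Remark~3]{Ibr}. For a constant matrix, invariants more general than cones are studied in~\cite{ACOW}.

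Another line of work shows that safety properties become provable when they survive a noise of \emph{fixed} size~\cite{Fra,AB,Rat}; see also~\cite{PQ}, and~\cite{DC} for constant linear maps. Such a noise is too coarse for Example~\ref{ex:legendre}. It moves the eigenvalues, and so it erases the factors $n^\alpha$ that determine the sign when eigenvalues tie.

\medskip
\paragraph{\bf Contributions}
We show that for linear recurrences the noise may vanish as $n\to\infty$. Our main result, Theorem~\ref{thm:main}, states that the solutions can be enclosed, for all values of the parameters at once, in a semialgebraic invariant that contains only points reached by slightly perturbed solutions. The order and the number of parameters are arbitrary. When the matrix of the recurrence and its inverse are bounded and it varies like $A_0(x)+A_1(x)/n+\dotsb$, the perturbations have average size $\delta/n$, for any prescribed $\delta>0$. No other condition on the eigenvalues is needed.

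It follows that one algorithm decides every inequality that is robust in this sense. For the families just described, we draw three consequences.
\begin{itemize}
\item Positivity is decided on an open dense set of families, for the topology defined by these perturbations (Corollary~\ref{cor:dense}).
\item The exponential gap between the dominant solution and the other ones, which is assumed in~\cite{IS1}, can be replaced by a uniform gap $n^{-\eta}$, with parameters, outside a limiting case (Corollary~\ref{cor:dominant}).
\item Turán's inequality is decidable, with no robustness or genericity assumption, for a class of orthogonal polynomials that contains the ultraspherical ones with rational parameter (Corollary~\ref{cor:turan}).
\end{itemize}

The proof starts from a Lyapunov function that measures the least total perturbation needed to reach a point. This idea comes from topological dynamics~\cite{Con,FP}. The difficulty is to make this function semialgebraic. The error allowed per step is of order $1/n$, while a step can move a direction by a distance of order~1, so that uniform approximation is not sufficient. We solve this on short ranges of indices by an induction on the order, and then glue the ranges with a finite graph.

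Section~\ref{sec:background} introduces the perturbations. The results are stated in Section~\ref{sec:certif}. Section~\ref{sec:lyap} approximates Lyapunov functions, and Section~\ref{sec:algo} gives the algorithm and concludes the proofs.

\section{Background}\label{sec:background}
\subsection{Semialgebraic sets}
A subset of $\R^m$ has \emph{complexity} at most $\kappa$ if it is a Boolean combination of at most $\kappa$ inequalities $p>0$, where $p$ is a real polynomial of degree at most $\kappa$. The size of the coefficients plays no role. The complexity of a map is that of its graph. We use the following consequences of quantifier elimination~\cite{BPR}.
\begin{itemize}
\item The fibres of a semialgebraic set have bounded complexity. A fixed first-order formula applied to sets of bounded complexity defines sets of bounded complexity.
\item Subsets of $\R$ have bounded complexity if and only if they are unions of boundedly many intervals (possibly points).
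\item A first-order formula can quantify over all the sets of complexity at most $\kappa$, since they are described by finitely many real coefficients.
\item Sentences with rational coefficients are decidable.
\end{itemize}

\subsection{Families of recurrences}
We write recurrences in the vector form
\begin{equation}\label{eq:vec}
U_{n+1}(x)=A(n,x)U_n(x),\qquad n\ge n_0,\quad x\in X,
\end{equation}
where $n_0\ge1$ is an integer. The set $X\subset\R^k$, the vector $U_{n_0}(x)\neq0$ and the matrix $A(t,x)$ are semialgebraic and defined over $\Q$. The matrix is defined and invertible for all \emph{real} $t\ge n_0$. The set $X$ need not be compact. We often omit $x$; constants are always independent of it.

Let $\Sph$ be the unit sphere of $\R^d$ and let $[V]=V/\|V\|$. For each $x$, the recurrence defines the map
\[f(t,U)=(t+1,[A(t)U])\quad\text{on}\quad Z=[n_0,\infty)\times\Sph,\]
with \emph{initial point} $(n_0,[U_{n_0}])$. An \emph{inequality} is a semialgebraic set $G\subset X\times Z$ defined over $\Q$. It \emph{holds} if $(n,[U_n(x)])\in G_x$ for all $n\ge n_0$ and $x\in X$. \emph{Positivity} is the inequality stating that the first coordinate $u_n$ of $U_n$ is non-negative. Homogeneous polynomial inequalities with coefficients in $\Q[n,x]$ are other instances.

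\begin{definition}
The family~\eqref{eq:vec} is \emph{uniformly of Poincaré type} if there is a constant $C$ such that $\|A(t)^{\pm1}\|\le C$ and $\|A(t')-A(t)\|\le C(t'-t)/t^2$ for $n_0\le t\le t'$.
\end{definition}
This applies to the companion matrix of~\eqref{rec}, for $n_0$ large enough, when $X$ is compact, $a_0$ and $a_d$ have maximal degree in $n$, and their leading coefficients do not vanish on $X$. Other families are covered by the next notion. It measures the number of steps during which $A$ can be regarded as constant.

\begin{definition}
A \emph{scale} for~\eqref{eq:vec} is a semialgebraic function $T(t,x)$ with $1\le T(t)\le t$ and $|T(t')-T(t)|\le|t'-t|$, for which there is a constant $C$ such that
\[\|A(t)^{\pm1}\|\le C,\qquad \|A(t')-A(t)\|\le C\,\frac{|t'-t|}{T(t)^2}\]
whenever $T(t)\ge C$ and $|t'-t|\le T(t)/2$.
\end{definition}
The function $T=1$ is always a scale, and $T=t$ is a scale for families that are uniformly of Poincaré type. If $A^{\pm1}$ is bounded and $\partial_tA=O(t^{-3/2})$, as happens with expansions in powers of $t^{-1/2}$, then $T=t^{3/4}$ is a scale.

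\subsection{Pseudo-orbits}
Given a scale $T$, let $\Lambda(t)=\int_{n_0}^tds/T(s)$ and equip $Z$ with the distance
\[\operatorname{dist}((t,U),(t',U'))=|\Lambda(t)-\Lambda(t')|+\|U-U'\|.\]
A \emph{chain} from $z\in Z$ is a finite sequence of points $z_j=(t_j,V_j)\in Z$, $0\le j\le m$. Its \emph{errors} are $e_0=\operatorname{dist}(z,z_0)$ and $e_j=\operatorname{dist}(f(z_{j-1}),z_j)$. Its \emph{total error} is $\sum_je_j$ and its \emph{duration} is $\sum_{j<m}1/T(t_j)$.

\begin{definition}\label{def:robust}
A \emph{$\delta$-pseudo-orbit} is a chain from the initial point such that
\begin{equation}\label{eq:pseudo}
\sum_{j=i}^{l}e_j\le\delta\Bigl(1+\sum_{j=i}^{l}\frac1{T(t_j)}\Bigr)\qquad\text{for all }i\le l.
\end{equation}
The inequality $G$ is \emph{robust} at the scale $T$ if there exist $\delta>0$ and $N$ such that, for every $x$, the last point $(t,V)$ of any $\delta$-pseudo-orbit belongs to $G_x$ as soon as $t\ge N$.
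\end{definition}
Nothing is required for $t<N$. Thus a robust inequality may be false, or may be an equality, at some of the first indices.

At the scale $T=t$, pseudo-orbits come from perturbed recurrences
\begin{equation}\label{eq:pert}
V_{n+1}=(A(n,x)+E_n)V_n,\qquad V_{n_0}=U_{n_0}(x).
\end{equation}
We measure a sequence of real matrices $E=(E_n)$ by
\[\|E\|_*=\sup_{m\ge n_0}\sum_{m\le n<2m}\|E_n\|.\]
For instance, $\|E_n\|\le\delta/n$ implies $\|E\|_*\le\delta$.

\begin{lemma}\label{lem:clock}
Let~\eqref{eq:vec} be uniformly of Poincaré type, let $T=t$ and let $\delta$ be small enough. Index the points of a $\delta$-pseudo-orbit by $n=n_0,n_0+1,\dotsc$ Then its $n$th time is $t_n=n(1+O(\delta))$, and for $n>n_0$ its $n$th direction is that of the $n$th term of a solution of~\eqref{eq:pert} with $\|E\|_*=O(\delta)$.
\end{lemma}
\begin{proof}
Here $\Lambda(t)=\log(t/n_0)$ and every error is at most $2\delta$. Thus $|t_{n_0}-n_0|\le2e_{n_0}n_0$ and $|t_{n+1}-t_n-1|\le2e_{n+1}(t_n+1)$. Assume that $n/2\le t_n\le2n$ for $n<l$. By~\eqref{eq:pseudo}, the errors of index at most $l$ in any range $m\le n<2m$ have a sum $O(\delta)$. Summing over dyadic ranges gives $|t_l-l|=O(\delta l)$ with an absolute constant, which propagates the assumption when $\delta$ is small.

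It follows that $A(t_n)-A(n)=O(\delta/n)$. If $V,V'$ are the directions of indices $n$ and $n+1$, the matrix $E_n=(\|A(n)V\|V'-A(n)V)\trsp V$ satisfies $[(A(n)+E_n)V]=V'$ and has norm $O(e_{n+1}+\delta/n)$. For $n=n_0$, use $[U_{n_0}]$ in place of $V$, which adds $O(e_{n_0})$. Beyond the end of the pseudo-orbit, take $E_n=0$.
\end{proof}

\section{Positivity certificates}\label{sec:certif}
\begin{definition}
An \emph{invariant} is a set $I\subset X\times Z$ such that each fibre $I_x$ contains the initial point and satisfies $f(I_x)\subset I_x$. A \emph{certificate} for $G$ is a semialgebraic invariant, defined over $\Q$ and contained in $G$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $T$ be a scale for~\eqref{eq:vec} and let $\delta>0$. There is a semialgebraic invariant $I$, defined over $\Q$, such that for all $x\in X$, every point of $I_x$ is the last point of a $\delta$-pseudo-orbit.

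If an inequality $G$ is robust at some scale, then Algorithm \IP\ of Section~\ref{sec:algo} decides whether $G$ holds, and returns a certificate when it does.
\end{theorem}

The algorithm also terminates on every inequality that does not hold, and its answers are always correct. The first consequence describes where it may fail to terminate.

\begin{corollary}\label{cor:dense}
Let~\eqref{eq:vec} be uniformly of Poincaré type. Assume that for some $\delta>0$ and $N$, all the solutions of~\eqref{eq:pert} with $x\in X$ and $\|E\|_*\le\delta$ have a non-negative first coordinate for $n\ge N$. Then the algorithm decides positivity.

Moreover, for fixed $X$, $n_0$ and $U_{n_0}$, it decides positivity on an open dense subset of the families that are uniformly of Poincaré type, for the topology defined by $\sup_x\|A(\cdot,x)-A'(\cdot,x)\|_*$.
\end{corollary}
\begin{proof}
The first part follows from Lemma~\ref{lem:clock} and the theorem.

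The non-positive families form an open set, on which the algorithm terminates. Suppose that it does not terminate on $A$. Then for every $\delta>0$, some perturbation with $\|E\|_*\le\delta$ produces a negative term, say at the index $m$. Replace $E$ by the rational function $\sum_{n<m}E'_n/(1+K(t-n)^2)$, where $E'_n$ is a rational matrix close to $E_n$ and $K$ is a large integer. For small $\delta$, this gives a non-positive family that is uniformly of Poincaré type and lies within $2\delta$ of $A$. So $A$ is on the boundary of an open set, and such a boundary is closed and nowhere dense.
\end{proof}

In the next application, robustness holds automatically.
\begin{corollary}\label{cor:turan}
Let $\alpha\in\Q(t)$ satisfy $0<\alpha(n)<1$ for all integers $n\ge1$, and
\[\alpha(t)=\frac12-\frac{2\nu+1}{4t}+O(t^{-2})\qquad\text{with }\nu>-1.\]
Let $p_0=1$, $p_1=x$ and $xp_n=(1-\alpha(n))p_{n+1}+\alpha(n)p_{n-1}$. Given $\alpha$, one can decide whether $p_n^2-p_{n-1}p_{n+1}\ge0$ on $[-1,1]$ for all $n\ge1$.
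\end{corollary}
Legendre's case is $\alpha=t/(2t+1)$. Both answers occur: the inequality fails at $n=2$ near $x=1$ when $\alpha(2)<1/2$ and $\alpha(1)$ is close enough to~1. Sufficient conditions based on the monotonicity of $\alpha$ were given by Szwarc~\cite{Szw}. The corollary is proved at the end of Section~\ref{sec:algo}.

\subsection{Certificates and their verification}
A certificate is an induction hypothesis. Its verification consists of three sentences in the theory of the reals, each quantified over all $x\in X$:
\begin{itemize}
\item[]\emph{Initialization:} $(n_0,[U_{n_0}])\in I_x$.
\item[]\emph{Induction step:} $(t,U)\in I_x$ implies $(t+1,[A(t)U])\in I_x$.
\item[]\emph{Conclusion:} $I_x\subset G_x$.
\end{itemize}
Neither $T$ nor $\delta$ appears there, and the algorithm does not need them.

Robustness depends on the coordinates, but the existence of a certificate does not. A semialgebraic change $U\mapsto P(t,x)U$, with $P$ invertible, maps invariants whose fibres have bounded complexity to invariants of the same kind. It is therefore sufficient for termination that $G$ be robust in \emph{some} semialgebraic coordinates, which the algorithm does not need either.

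\begin{example}
In the setting of~\cite{IS1}, $X$ is a point and $A(t)$ tends to a matrix with a unique simple dominant eigenvalue and a positive eigenvector $v$. For a generic positive solution, $[U_n]$ tends to $[v]$, which is an attracting fixed point of the limit map on $\Sph$. For small $\delta$, pseudo-orbits enter a small neighbourhood of $[v]$ and stay there. Positivity is thus robust already at the coarsest scale $T=1$.
\end{example}

\subsection{Two sources of robustness}
In this subsection the family is uniformly of Poincaré type. The first criterion is a uniform version of the conclusion of Friedland's theorem~\cite{Fri}, with a polynomial rate. Put
\[\Psi(n,m)=\frac{\|U_m\|}{\|U_n\|}A(n-1)\dotsm A(m).\]
We say that the solution is \emph{uniformly dominant} if there are $C,\eta>0$ and vectors $w_m(x)$ with $\|w_m\|\le C$ such that
\[\|\Psi(n,m)-[U_n]\trsp{w_m}\|\le C(m/n)^\eta\qquad(n\ge m\ge n_0,\ x\in X).\]

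\begin{corollary}\label{cor:dominant}
If the solution is uniformly dominant and $\liminf_{n}\inf_{x}u_n(x)/\|U_n(x)\|\neq0$, then the algorithm decides positivity.
\end{corollary}
\begin{proof}
If the lower limit is negative, the family is not positive. Otherwise, by Corollary~\ref{cor:dense}, it suffices to show that the solutions of~\eqref{eq:pert} have $[V_n]$ uniformly close to $[U_n]$ when $\|E\|_*$ is small.

Let $0<r\le1/(4C)$, and let $K\ge2$ be an integer with $4CK^{-\eta}\le1/2$. Suppose that $[V_m]=[U_m]+Y$ with $\|Y\|\le r$. Then $\Psi(n,m)[V_m]$ differs from $(1+\trsp{w_m}Y)[U_n]$ by at most $C(m/n)^\eta r$, so its direction is within $4C(m/n)^\eta r$ of $[U_n]$. The matrices $\Psi$ are bounded. By Gronwall's inequality, the perturbation changes this direction by $O(\|E\|_*\log K)$ for $m\le n\le Km$, which is at most $r/2$ when $\|E\|_*$ is small. Therefore $\|[V_n]-[U_n]\|$ is at most $(4C+1)r$ on this range and at most $r$ at $n=Km$. The result follows by induction over $m=K^in_0$.
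\end{proof}

The second criterion concerns a turning point of Bessel type, in any order. It reduces robustness near that point to a strict inequality for one solution of a differential equation. For unperturbed orthogonal polynomials, limits of this kind are the Mehler--Heine formulas, see~\cite{Apt}.

\begin{proposition}\label{prop:turning}
Let the parameter be $\zeta\in(0,1]$. Assume that
\begin{enumerate}
\item $A(n,\zeta)=I+M(n\zeta)/n+O(n^{-2})$ when $n\zeta$ stays bounded, with $M$ analytic on $[0,\infty)$;
\item $M(0)$ has a simple real eigenvalue $\mu$, larger than the real parts of the other ones, with a unit eigenvector $v$;
\item $A(n,\zeta)$ and $U_{n_0}(\zeta)$ have limits as $\zeta\to0$, and the limit solution is nonzero and satisfies $[U_n(0)]\to v$.
\end{enumerate}
Let $Y(y)=y^\mu(v+O(y))$ be the Frobenius solution of $yY'=M(y)Y$. For all $K,\eps>0$, there exist $\delta>0$ and $N$ such that the solutions of~\eqref{eq:pert} with $\|E\|_*\le\delta$ satisfy $\|[V_n]-[Y(n\zeta)]\|\le\eps$ for $N\le n\le K/\zeta$.
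\end{proposition}
\begin{proof}
Otherwise, take a sequence of counterexamples at indices $m\to\infty$, with $\delta\to0$ and $m\zeta\to y_*\le K$. Write $V_n=c_n(v+\rho_n)$, with $\rho_n$ in the $M(0)$-stable complement of $\R v$. On this complement, choose a Euclidean norm for which $M(0)-\mu I$ has a negative definite symmetric part. There is $c>0$ such that, for large $n\le m$ with $c_n>0$ and $\|\rho_n\|\le1$, we have $c_{n+1}>0$ and
\[\|\rho_{n+1}\|\le(1-c/n)\|\rho_n\|+O(\zeta+n^{-2}+\|E_n\|).\]
Fix a large $n_1$. Since $\sum_{j<n}(j/n)^c\|E_j\|=O(\delta)$, we get
\[\|\rho_n\|\le\|\rho_{n_1}\|+O(n\zeta+1/n_1+\delta)\]
as long as $n\zeta$ is below a small constant. As $V_{n_1}\to U_{n_1}(0)$ and $n_1$ is arbitrary, $\|\rho_n\|=O(n\zeta)+o(1)$ in this range when $n\to\infty$. If $y_*=0$, this is a contradiction.

If $y_*>0$, then on each interval $[y_1,y_*]$ with $y_1>0$, the recurrence is an Euler scheme for the differential equation, whose step $\zeta$ and total perturbation tend to~0. Along a subsequence, the directions converge to those of a nonzero solution $Y_*$ on $(0,y_*]$. Near~0, $Y_*=c(y)(v+\rho(y))$ with $c(y)>0$ and $\rho(y)=O(y)$. Then $yc'(y)=(\mu+O(y))c(y)$, so $Y_*$ is a positive multiple of $y^\mu(v+O(y))$. By uniqueness of the Frobenius solution, $[Y_*]=[Y]$, again a contradiction.
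\end{proof}

\section{Lyapunov functions of bounded complexity}\label{sec:lyap}
In this section, all objects depend on an index that tends to infinity and is not written. The symbols $O$, $o$ and the word `bounded' refer to this index and are uniform in the other variables. We pass to subsequences freely. We are given a step $h>0$ that tends to~0, and a map $A:[-1,3]\to\operatorname{GL}_d(\R)$ of bounded complexity such that
\begin{equation}\label{eq:slow}
A(\tau)^{\pm1}=O(1),\qquad A(\tau)-A(\tau')=O(h|\tau-\tau'|).
\end{equation}
For a function $W$ of $(\tau,U)\in\R\times\Sph$, we write
\[DW(\tau,U)=W(\tau+h,[A(\tau)U])-W(\tau,U)\]
wherever this is defined. We call $W$ \emph{tame} if its complexity and its Lipschitz constant are bounded. The main step of the proof is the following.

\begin{proposition}\label{prop:approx}
Let $W:[-1,3]\times\Sph\to\R$ be bounded, with bounded Lipschitz constant, and satisfy $DW\le o(h)$. For every $\eps>0$, along a subsequence, there is a tame function $\widetilde W$ on $[0,2]\times\Sph$ such that $|\widetilde W-W|\le\eps$ and $D\widetilde W\le\eps h$.
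\end{proposition}

We first classify the possible behaviours of $B=A(0)$.

\begin{lemma}\label{lem:tri}
Along a subsequence, there are a Euclidean norm uniformly equivalent to the usual one, a number $r>0$ with $r^{\pm1}=O(1)$, and a number $s$ with $h\le s=O(1)$, such that $\|BU\|=(r+O(s))\|U\|$ and one of the following holds.
\begin{itemize}
\item[(a)] $s=O(h)$.
\item[(b)] $h=o(s)$, and $\R^d$ is the orthogonal sum of two nonzero $B$-stable subspaces $F_-,F_+$ such that $\|BU_+\|\ge\|BU_-\|+cs$ for all unit vectors $U_\pm\in F_\pm$, with a constant $c>0$.
\item[(c)] $h=o(s)$, and $(B/r)^{\lceil1/s\rceil}$ tends to a matrix that is not diagonalizable over $\mathbb C$ and whose eigenvalues all have modulus~1.
\end{itemize}
\end{lemma}
\begin{proof}
We claim that after a complex change of basis, bounded and with bounded inverse, a bounded matrix $B$ is block diagonal with blocks
\[\lambda_iI+s_i(N_i+o(1)),\qquad s_i\ge0,\]
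where $N_i$ is a fixed nilpotent matrix, nonzero unless $s_i=0$. Let $\lambda=\operatorname{tr}B/d$. If $B=\lambda I$ along a subsequence, we are done. Otherwise $(B-\lambda I)/\|B-\lambda I\|$ tends to a nonzero matrix of trace~0. If this limit is nilpotent, we are done again. If not, it has at least two distinct eigenvalues. The corresponding spectral projectors of $B$ converge and split $B$ into smaller blocks. The claim follows by induction on the dimension.

The eigenvalues of the $i$th block are $\lambda_i+o(s_i)$, so that $\lambda_i^{\pm1}=O(1)$. Let $r=|\lambda_1|$, and let $s$ be the largest of $h$, the $s_i$ and the numbers $\bigl||\lambda_i|-r\bigr|$. The Hermitian norm of the new basis, restricted to $\R^d$, satisfies the stated estimate. We may assume that $s$, the change of basis, and the ratios $h/s$, $s_i/s$ and $(|\lambda_i|-r)/s$ converge. If $h/s$ does not tend to~0, we have~(a). Assume now that it does.

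Suppose that the limits of $(|\lambda_i|-r)/s$ are not all equal. Let $F_+$ be the sum of the blocks where this limit is maximal and $F_-$ the sum of the other ones. A further fixed change of basis in each block makes $\|N_i\|$ as small as we wish, and this gives the inequality in~(b). The spaces $F_\pm$ correspond to the eigenvalues of modulus above and below some level, so they are defined over $\R$.

Otherwise all these limits are~0, and $s_i/s\to1$ for some $i$. With $j=\lceil1/s\rceil$, we have $|\lambda_i/r|^j\to1$ for all $i$. Along a subsequence, $(I+s_i(N_i+o(1))/\lambda_i)^j$ tends to a unipotent matrix, which differs from $I$ when $s_i/s\to1$. This is~(c).
\end{proof}

In the last case, there is no nontrivial Lyapunov function.
\begin{lemma}\label{lem:const}
Let $H$ be a fixed real matrix, not diagonalizable over $\mathbb C$, whose eigenvalues all have modulus~1. A continuous function $w$ on $\Sph$ such that $w([HU])\le w(U)$ is constant.
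\end{lemma}
\begin{proof}
Write $H=H_se^N$, with $H_s$ semisimple and commuting with $N$, where $N^l\neq0=N^{l+1}$ and $l\ge1$. The powers of $H_s$ lie in a compact group, so $H_s^j\to I$ along some sequence $j\to\infty$. If $N^lU\ne0$ and $y=[N^lU]$, the limits of $[H^{j}U]$ and $[H^{-j}U]$ give
\[w(y)\le w([U])\le w((-1)^ly).\]
Fix $U_0\in\Sph\cap\ker N$. Applying these inequalities to $U_0\pm\eps U$ and letting $\eps\to0$ shows that $w(y)=w(-y)=w(U_0)$. Hence $w([U])=w(U_0)$ for a dense set of $U$.
\end{proof}

The next tool is a convolution with polynomial kernels, as in Landau's proof of Weierstrass's theorem. It commutes with orthogonal maps, so that rotations of any speed cause no error.

\begin{lemma}\label{lem:smooth}
Let $W$ be as in Proposition~\ref{prop:approx}, and assume that $\|BU\|=(r+O(s))\|U\|$ for the usual norm, with $r,s$ as in Lemma~\ref{lem:tri}. For every $\gamma>0$ there is, for large values of the index, a tame function $W_0$ on $[0,2]\times\Sph$ with $|W_0-W|\le\gamma$ and $DW_0\le\gamma s$.
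\end{lemma}
\begin{proof}
Let $k_1$ be the probability density on $[-4,4]$ proportional to $(16-\theta^2)^m$. Let $k_2$ be the probability density proportional to $(d+\operatorname{tr}g)^m$ for the Haar measure of the orthogonal group $\mathrm O(d)$. Set
\[W_0(\tau,U)=\int_{-1}^3\int_{\mathrm O(d)}W(\theta,gU)\,k_1(\theta-\tau)\,k_2(g)\,dg\,d\theta.\]
For a fixed $U_0\in\Sph$ and $g_0\in\mathrm O(d)$, the substitution $g\mapsto g\trsp{g_0}$ shows that $W_0(\tau,g_0U_0)$ is a polynomial of degree at most $3m$ in $\tau$ and the entries of $g_0$. So $W_0$ has bounded complexity for fixed $m$. Its Lipschitz constant is bounded too. As $m\to\infty$, the kernels concentrate at $0$ and at $I$, so that $|W_0-W|\le\gamma$ for large $m$.

By the polar decomposition, $A(\tau)=rR(I+M(\tau))$ with $R$ orthogonal, $M(\tau)=O(s)$ and $M(\tau)-M(\theta)=O(h|\tau-\theta|)$. In the integral for $W_0(\tau+h,[A(\tau)U])$, substitute $\theta\mapsto\theta+h$ and $g\mapsto RgR^{-1}$. The kernel becomes $k_1(\theta-\tau)k_2(g)$, and $W$ is evaluated at $(\theta+h,[Rg(I+M(\tau))U])$. Now
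\[g(I+M(\tau))-(I+M(\theta))g=O(s\|g-I\|+h|\theta-\tau|).\]
Thus, for $-1\le\theta\le3-h$, this value of $W$ is at most
\[W(\theta,gU)+o(h)+O(s\|g-I\|+h|\theta-\tau|).\]
The means of $\|g-I\|$ and $|\theta-\tau|$ tend to~0 as $m\to\infty$. The ranges of integration differ from $[-1,3-h]$ by intervals of length $h$, on which $k_1(\theta-\tau)$ tends to~0 uniformly. Since $h\le s$, a large $m$ gives $DW_0\le\gamma s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
We use induction on $d$; case~(b) below does not occur for $d=1$. We view functions on $\Sph$ as positively homogeneous functions of degree~0. The statement is then unaffected by a bounded change of basis with bounded inverse, so we may assume that the norm of Lemma~\ref{lem:tri} is the usual one. It suffices to get the bounds with a fixed multiple of $\eps$.

\smallskip\noindent\emph{Case (a).} Apply Lemma~\ref{lem:smooth}.

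\smallskip\noindent\emph{Case (c).} By the Arzelà--Ascoli theorem, we may assume that $W$ tends uniformly to a function $w$. Let $j=\lceil1/s\rceil$ and $H=\lim(B/r)^j$. As $jh\to0$ and $\|B/r\|\le1+O(s)$, the product of $j$ consecutive matrices $A(\tau+ih)/r$ also tends to $H$. Summing $DW\le o(h)$ over these steps gives $w(\tau,[HU])\le w(\tau,U)$ for $\tau\in[0,2]$. By Lemma~\ref{lem:const}, $w$ depends only on $\tau$ there. Summing over $O(1/h)$ steps shows that it is non-increasing. Take for $\widetilde W$ a piecewise linear interpolant of $w$.

\smallskip\noindent\emph{Case (b).} We first decouple $F_-$ and $F_+$ by a classical transformation (see~\cite{BL}). Write $A(\tau)=B+E_1(\tau)+E_2(\tau)$, with $E_1$ block diagonal and $E_2$ off-diagonal. By~(b), the map $Y\mapsto YB-BY$ on off-diagonal matrices has an inverse of norm $O(1/s)$. Let $Y(\tau)$ be the preimage of $E_2(\tau)$. It has bounded complexity, and its norm and Lipschitz constant are $O(h/s)=o(1)$. With $P=I+Y$ and $A'=B+E_1$,
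\[A(\tau)P(\tau)=P(\tau+h)A'(\tau)+O(h^2/s),\]
and the error is $o(h)$. Hence $W(\tau,P(\tau)U)$ satisfies the hypotheses for $A'$. A tame approximation for $A'$, composed with $P(\tau)^{-1}$, gives one for $A$, with an extra $o(h)$ in the bound on $D\widetilde W$. So we may assume that $A(\tau)$ is block diagonal.

Write $U=U_-+U_+$ and $q=\|U_+\|/\|U_-\|\in[0,\infty]$. Since $h=o(s)$, there are constants $c_1>0$ and $L>1$ such that each step multiplies $q$ by a factor between $1+c_1s$ and $L$. Thus, when $0<q<\infty$, each step increases $\varphi=q-1/q$ by at least $c_2s$, with $c_2>0$ constant.

Choose $K\ge1$ so that $W(\tau,U)$ is within $\eps$ of $W(\tau,U_+)$ when $q\ge K$, and within $\eps$ of $W(\tau,U_-)$ when $q\le1/K$. Let $\beta=\eps/(KL)$. Let $W_0$ be given by Lemma~\ref{lem:smooth} with $\gamma=\min(\eps,\beta c_2)$. Let $\widetilde W_\pm$ be given by the induction hypothesis for the restrictions of $A$ and $W$ to $F_\pm$. Put
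\[g_0=W_0-\beta\varphi,\qquad g_\pm(\tau,U)=\widetilde W_\pm(\tau,U_\pm)\mp4\eps.\]
Then $Dg_0\le0$ and $Dg_\pm\le\eps h$. Define
\[\widetilde W=\begin{cases}\min(g_0,g_-)&\text{if }q\le1/K,\\ g_0&\text{if }1/K\le q\le K,\\ \max(g_0,g_+)&\text{if }q\ge K,\end{cases}\]
where $g_0=+\infty$ at $q=0$ and $g_0=-\infty$ at $q=\infty$.

For $K\le q\le KL$ we have $g_+\le W-2\eps\le g_0$, and symmetrically $g_-\ge g_0$ for $1/(KL)\le q\le1/K$. So $\widetilde W=g_0$ on the whole range $1/(KL)\le q\le KL$. The two ends of a step lie both in this range, or both in $\{q\ge K\}$, or both in $\{q\le1/K\}$. In each case $D\widetilde W\le\eps h$. Also, $|\widetilde W-W|\le6\eps$. Finally, $\widetilde W=g_\pm$ when $\pm\beta\varphi\ge7\eps$. Each of the three functions is thus used only where it is tame, and $\widetilde W$ is tame.
\end{proof}

\section{Algorithm and proof}\label{sec:algo}
For an integer $\kappa$ and $x\in X$, let $I^\kappa_x$ be the intersection of all the subsets of $Z$ of complexity at most $\kappa$ that contain the initial point and are stable under $f$ (it is $Z$ if there is none). This is a first-order definition, so $I^\kappa$ is a computable semialgebraic invariant, defined over $\Q$.

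\begin{algorithm}
\KwIn{A family~\eqref{eq:vec} and an inequality $G$}
\KwOut{(True, a certificate) or (False)}
\BlankLine
\For{$\kappa=0,1,2,\dotsc$}{
 $n\gets n_0+\kappa$\;
 \lIf{$(n,[U_n(x)])\notin G_x$ for some $x\in X$}{\KwRet (False)}
 \lIf{$I^\kappa\subset G$}{\KwRet (True, $I^\kappa$)}
}
\caption{\IP}
\end{algorithm}

Both tests are decidable, and any answer is correct. To prove Theorem~\ref{thm:main}, we may work with each $x$ separately, provided that the complexity of the sets we construct is bounded independently of $x$.

\subsection{One block of indices}
\begin{lemma}\label{lem:block}
Let $0<\eta\le1/8$ and $\eps>0$. There is an integer $\kappa_0$ such that for all $x\in X$, $\sigma\in\Sph$ and $a\ge n_0$ with $T(a)\ge\kappa_0$, some set $\Gamma\subset[a,a+\eta T(a)+1]\times\Sph$ of complexity at most $\kappa_0$ has the following properties:
\begin{itemize}
\item[(i)] $(a,U)\in\Gamma$ when $\|U-\sigma\|\le\eps$;
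\item[(ii)] $f(t,U)\in\Gamma$ when $(t,U)\in\Gamma$ and $t\le a+\eta T(a)$;
\item[(iii)] each point of $\Gamma$ ends a chain from $(a,\sigma)$ of total error at most $5\eps$.
\end{itemize}
\end{lemma}
\begin{proof}
Otherwise, choose a counterexample $(x,\sigma,a)$ for each $\kappa_0$. Along this sequence, $a\ge T(a)\to\infty$. Let $h=1/(\eta T(a))$ and use the variable $\tau=h(t-a)$. By the definition of a scale, $A$ satisfies~\eqref{eq:slow} for $\tau\in[-1,3]$. It has bounded complexity.

Let $W(z)$ be the infimum of the total errors of the chains from $(a,\sigma)$ that end at $z$. Moving the last point of a chain shows that $W$ is 1-Lipschitz for the distance on $Z$. Extending a chain by an exact step shows that $W(f(z))\le W(z)$. Also $W(a,\sigma)=0$. Proposition~\ref{prop:approx} applies and gives $\widetilde W$ along a subsequence. The set
\[\Gamma=\{0\le\tau\le1+h,\ \widetilde W(\tau,U)-\eps\tau\le2\eps\}\]
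has bounded complexity and satisfies (i) and (ii). On this set, $W\le(4+h)\eps<5\eps$, which gives~(iii). This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We may assume that $\delta\le1$. Put $\eta=\delta/56$ and $\eps=\eta^2$, and let $\kappa_0$ be given by Lemma~\ref{lem:block}. Let $T_0=\max(\kappa_0,\eta^{-2})$ and $\eps'=\delta/(3T_0)\le\eps$. Choose a finite set $\Sigma\subset\Sph$ such that every point of $\Sph$ is within $\eps'$ of $\Sigma$. For each $x$, we define a graph whose \emph{nodes} are the pairs $(a,\sigma)$ with $a\ge n_0$ real and $\sigma\in\Sigma$.

\smallskip\noindent\emph{Long nodes}, where $T(a)\ge T_0$. Let $\Gamma(a,\sigma)$ be the intersection of all the subsets of $[a,a+\eta T(a)+1]\times\Sph$ of complexity at most $\kappa_0$ that satisfy (i) and~(ii). It satisfies (i), (ii) and (iii). Its \emph{exits} are its points $(t,U)$ with $t>a+\eta T(a)$. There is an edge to $(a',\sigma')$ if $\|\sigma'-U\|\le\eps'$ for some exit $(t,U)$ and
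\[\Lambda(a')-\Lambda(a)\in[\eta-4\eta^2,\eta+4\eta^2].\]
The time $t$ of an exit is always an admissible value of $a'$. Indeed, $(t-a)/T(a)$ lies in $[\eta,\eta+\eta^2]$, and $T/T(a)$ lies in $[1-2\eta,1+2\eta]$ on $[a,t]$.

\smallskip\noindent\emph{Short nodes}, where $T(a)<T_0$. Let $\Gamma(a,\sigma)$ consist of the points $(a,U)$ with $\|U-\sigma\|\le\eps'$ and of their images under $f$, which are the exits. There is an edge to $(a',\sigma')$ if $\|\sigma'-U\|\le\eps'$ for some exit $(a+1,U)$ and $a'-a\in[1,1+\eps']$.

\smallskip
In both cases, $\Gamma(a,\sigma)$ depends semialgebraically on $(a,x)$. Choose $\sigma_0\in\Sigma$ within $\eps'$ of $[U_{n_0}]$, and let $J_x$ be the union of the sets $\Gamma(a,\sigma)$ over the nodes reachable from $(n_0,\sigma_0)$. We prove three properties of $J_x$.

\smallskip\noindent\emph{It contains the initial point and is stable under $f$.}
The first assertion is clear. If $z\in\Gamma(a,\sigma)$ is not an exit, then $f(z)\in\Gamma(a,\sigma)$. If $z=(t,U)$ is an exit, there is an edge to a node $(t,\sigma')$ with $\|\sigma'-U\|\le\eps'$. Then $z$ is a point of $\Gamma(t,\sigma')$ that is not an exit of that set.

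\smallskip\noindent\emph{Its points end $\delta$-pseudo-orbits.}
An edge from a short node is realized by a chain of total error at most $3\eps'=\delta/T_0$ and duration at least $1/T_0$. An edge from a long node is realized by a chain of total error at most $5\eps+\eps'+8\eta^2\le14\eta^2=\delta\eta/4$. As $\Lambda(t+1)-\Lambda(t)\le2/T(t)$, the duration of this chain is at least $(\eta-18\eta^2)/2\ge\eta/4$. In both cases, the total error is at most $\delta/4$, and at most $\delta$ times the duration.

To reach a point of $J_x$, concatenate the move from the initial point to $(n_0,\sigma_0)$, the chains of the successive edges, and a last chain from a node $(a,\sigma)$ to a point of $\Gamma(a,\sigma)$. In a range of indices $i\le j\le l$, the errors of the complete edges are bounded by the second term of~\eqref{eq:pseudo}. At most four other pieces contribute, each of them at most $\delta/4$.

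\smallskip\noindent\emph{It has bounded complexity.}
It suffices to show that for each $\sigma$, the set $R_\sigma$ of those $a$ such that $(a,\sigma)$ is reachable is a union of boundedly many intervals. Let $\mathcal G(a)$ be the directed graph on $\Sigma$ formed by the pairs $(\sigma,\sigma')$ such that $\sigma'$ is within $\eps'$ of the direction of an exit of $\Gamma(a,\sigma)$. It is a semialgebraic function of $(a,x)$ with finitely many values. So $[n_0,\infty)$ splits into boundedly many intervals $\Omega$ on which $\mathcal G(a)$ and the type of the nodes are constant. On such an interval, we measure time by $\Lambda$ if the nodes are long and by $t$ if they are short. This measure is comparable to $\Lambda$, and the edges within $\Omega$ advance it by an arbitrary amount in a fixed interval $[b,b']$ with $0<b<b'$.

Apart from the point $n_0$, the set $R_\sigma$ is a union of intervals whose $\Lambda$-length is bounded below. It thus has boundedly many components in any range of bounded length. It remains to find a constant $K$ such that $R_\sigma$ contains either all or none of the points of $\Omega$ at distance at least $K$ from its left end.

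Suppose that it contains one, and let $(a_1,\sigma_1)$ be the first node with $a_1\in\Omega$ on a path to it. Since edges have bounded $\Lambda$-length, $a_1$ is at bounded distance from the left end. For $K$ large, the rest of the path has more than $|\Sigma|$ edges, so it visits a vertex lying on a cycle of $\mathcal G$. Hence $\mathcal G$ has walks from $\sigma_1$ to $\sigma$ of all the lengths $l+jp$, $j\ge0$, for some $l\le2|\Sigma|$ and $1\le p\le|\Sigma|$. Because $b<b'$, the intervals $[(l+jp)b,(l+jp)b']$ cover a half-line $[K',\infty)$, where $K'$ depends only on $b$, $b'$ and $|\Sigma|$. Every point of $\Omega$ that lies at least $K'$ beyond $a_1$ is therefore in $R_\sigma$. This gives the constant $K$.

\smallskip
Consequently, there is one $\kappa$ such that $I_x^\kappa\subset J_x$ for all $x$, which proves the first part of the theorem.

If $G$ does not hold, the algorithm stops at Step~3. Suppose that it holds and is robust, with constants $\delta$ and $N$, where we take for $N$ an integer larger than $n_0$. The set
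\[\{(n,[U_n(x)])\mid n\in\mathbb N,\ n_0\le n\le N\}\cup(J_x\cap\{t\ge N\})\]
contains the initial point, is stable under $f$, has bounded complexity and lies in $G_x$. So Step~4 succeeds for large $\kappa$.\qed

\subsection*{Example: Turán's inequality}
We prove Corollary~\ref{cor:turan}. By parity, and since $p_n(1)=1$, it suffices to consider $x=1-\zeta^2$ with $0<\zeta\le1$. Put $\gamma=1-\alpha$ and $b=\alpha/\gamma$, so that $b(t)=1-(2\nu+1)/t+O(t^{-2})$. The polynomials $d_n=(p_{n-1}-p_n)/\zeta^2$ satisfy
\[d_{n+1}=b(n)d_n+p_n/\gamma(n),\qquad p_{n+1}=p_n-\zeta^2d_{n+1},\]
and, with $b$ and $\gamma$ evaluated at $n$,
\begin{equation}\label{eq:form}
\frac{p_n^2-p_{n-1}p_{n+1}}{\zeta^2}=b\zeta^2d_n^2-\Bigl(1-b-\frac{\zeta^2}\gamma\Bigr)p_nd_n+\frac{p_n^2}\gamma .
\end{equation}
Let $\omega(t)=\zeta+1/t$ and $U_n=\trsp{(p_n,\omega(n)d_n)}$. Choose $n_0$ so that $1/4\le\alpha(t)\le3/4$ for $t\ge n_0$; smaller indices are checked directly. The entries of the matrix $A$ are polynomials in
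\[b(t),\quad 1/\gamma(t),\quad\omega(t+1),\quad\omega(t+1)/\omega(t),\quad\zeta^2/\omega(t+1).\]
These functions are bounded and have derivatives $O(t^{-2})$, uniformly in $\zeta$. The determinant $b(t)\omega(t+1)/\omega(t)$ is bounded below. So the family is uniformly of Poincaré type. Let $G$ express that the quadratic form~\eqref{eq:form}, with $t$ in place of $n$, is non-negative. We show that $G$ is robust at the scale $T=t$.

The discriminant of the form is $(1-b-\zeta^2/\gamma)^2-4b\zeta^2/\gamma$. When $t\zeta$ is large, its quotient by $\zeta^2$ is close to $4\zeta^2-8<0$. Thus there is a constant $K$ such that $G$ contains all directions when $t\zeta\ge K$.

For the remaining range, we use Proposition~\ref{prop:turning}, with
\[M(y)=\begin{pmatrix}0&-y^2/(1+y)\\2(1+y)&-2\nu-1-1/(1+y)\end{pmatrix}.\]
The eigenvalues of $M(0)$ are $\mu=0$ and $-2\nu-2<0$, and $v$ is the direction of $\trsp{(1,1/(\nu+1))}$. At $\zeta=0$ we have $U_n=\trsp{(1,q_n)}$ with
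\[q_{n+1}=\Bigl(1-\frac{2\nu+2}n+O(n^{-2})\Bigr)q_n+\frac2n+O(n^{-2}),\]
so that $q_n\to1/(\nu+1)$, as required. The Frobenius solution is
\[Y=\begin{pmatrix}F\\-(1+y)F'/y\end{pmatrix},\qquad F(y)=\Gamma(\nu+1)\Bigl(\frac y{\sqrt2}\Bigr)^{-\nu}J_\nu(\sqrt2\,y),\]
where $F''+(2\nu+1)F'/y+2F=0$. As $t\to\infty$ and $t\zeta\to y$, the form~\eqref{eq:form} tends to a form whose value at $Y(y)$ is
\[F'^2+(2\nu+1)FF'/y+2F^2=F'^2-FF''.\]
For $\nu>-1$, $F(y)=\prod_{j\ge1}(1-y^2/y_j^2)$ with distinct $y_j>0$~\cite[Ch.~XV]{Wat}. Hence $F'^2-FF''$ is positive at the zeros of $F$, and elsewhere it equals $F^2\sum_j((y-y_j)^{-2}+(y+y_j)^{-2})>0$. It thus has a positive minimum on $[0,2K]$. Lemma~\ref{lem:clock} and Proposition~\ref{prop:turning} now show that $G$ is robust, and Theorem~\ref{thm:main} concludes the proof.\qed

\section{Conclusion and Future Works}
For linear recurrences with any number of parameters, an inequality that is true and robust can be proved by induction, and the induction hypothesis can be found automatically. The certificate needs no asymptotic expansion and no explicit error bound, even near turning points. Such tools serve only to show in advance that the search will succeed.

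The result is qualitative. Our proof uses compactness and gives no bound on the complexity of the certificate, and the enumeration in Algorithm \IP\ is not meant for practical use. The functions built in Section~\ref{sec:lyap} suggest smaller templates, which it would be interesting to try with semidefinite programming.

Robustness is a sufficient condition, and we do not know how to decide it. In given coordinates, it can fail when the solution is not generic, or when it dominates the other ones only by a logarithmic factor. Sharp inequalities may become robust after a change of coordinates, as Turán's inequality does after division by $1-x$. It remains to understand which sharp inequalities admit such coordinates, in particular among those on sums of orthogonal polynomials.

\end{document}
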